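# The Exact Projection Complexity of Strongly Monotone Variational Problems on Closed Sets with a Supporting Ball at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational problem for a maximal $\alpha$-strongly monotone set-valued mapping on a closed subset of a Hilbert space. In place of prox-regularity we assume one quadratic support inequality at one solution, with a known constant $\gamma<\alpha$. A scheme using one projection and one resolvent per step then converges strongly from every starting point. We give its error bounds with and without a Lipschitz condition. In a separable infinite-dimensional space, no deterministic or randomized method that accesses the set through projections can improve either bound on this class, even by a constant factor. We also give a resolvent-free scheme for mappings of linear growth.

*Key words and phrases:* Nonconvex variational inequality, Proximal normal, Projection method, Oracle complexity.

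*2020 Mathematics Subject Classification.* 49J40, 49J53, 65K15, 90C60.

## 1. Introduction

Projection methods are the usual way to compute constrained equilibria. Let $C$ be a nonempty closed subset of a real Hilbert space $H$, let $N(C;x)$ be its proximal normal cone, and let $F:H\rightrightarrows H$. The nonconvex variational problem is

$$\text{(NVP)}\qquad \text{find } x^*\in C \text{ such that } F(x^*)\cap -N(C;x^*)\ne\emptyset .$$

Bounkhel, Tadj and Hamdi [7, Theorem 3.1] treated (NVP) by the iteration

$$x^{n+1}\in \mathrm{Proj}_C(x^n-\rho y^n),\qquad y^n\in F(x^n). \tag{1.1}$$

They assume that $C$ is uniformly prox-regular and that, on $C$, the mapping $F$ is compact-valued, $\alpha$-strongly monotone and $\beta$-Lipschitz for the Hausdorff distance. They also require a step condition along the whole orbit, which keeps the points to be projected in a tube where $\mathrm{Proj}_C$ is Lipschitz.

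Later work on (NVP) retains uniform prox-regularity; see [6, 15] and the corrections to this literature in [2]. So do Balashov's theorem on gradient projection [3] and the stability theorem for sweeping processes in [18], where strong monotonicity is made to outweigh the curvature of the set. Barber and Ha [4] use local concavity coefficients and start near a minimizer. The nonmonotone splitting theory of [11] imposes inequalities on the graphs of both operators.

Here we assume only that some $x^*\in C$ and $y^*\in F(x^*)$ satisfy

$$\langle y^*,x-x^*\rangle+\frac\gamma2\|x-x^*\|^2\ge0\quad\text{for all }x\in C, \tag{1.2}$$

with a known $\gamma\in[0,\alpha)$. The hypotheses of [7, Theorem 3.1] imply (1.2) for some $\gamma<\alpha$ (Remark 3.3). Under (1.2) alone, the projection may be multivalued and discontinuous arbitrarily near $x^*$, and (1.1) may fail for every choice of steps. We determine exactly what $n$ projections can achieve.

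Let $F-\alpha I$ be maximal monotone. Measure the error of a pair $y\in F(u)$ by

$$E(u,y)=\|(y-y^*)-\gamma(u-x^*)\|\ \ge\ (\alpha-\gamma)\|u-x^*\|,$$

and let $D$ be the error of the starting pair, which is arbitrary. Our results are as follows.

1. With no continuity assumption on $F$, $n$ exact projections yield a point whose distance to $x^*$ is at most
$$\frac{D}{(\alpha-\gamma)\sqrt{n+1}}.$$
2. If $F$ is also $\beta$-Lipschitz, the same scheme has error $E\le q^nD$, where
$$q^2=\frac{\beta^2-\alpha^2}{\beta^2-\alpha^2+(\alpha-\gamma)^2}.$$
3. If $H$ is separable and infinite-dimensional, both bounds are exactly optimal among all methods that learn about $C$ through $n$ projections. This remains true if the method is randomized, $F$ is known completely, $C$ is compact and (NVP) has only one solution. For $\gamma=\alpha<\beta$, no method can guarantee any reduction of the error by a fixed factor.

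For convex sets, $O((\beta/\alpha)\log(1/\epsilon))$ projections suffice for accuracy $\epsilon$ [14]. By the third result, such acceleration is impossible in our class: the dependence on $\beta/\alpha$ is quadratic even when $\gamma=0$.

Unlike (1.1), our schemes use $F$ at points outside $C$. The first also uses a resolvent of $F$. For convex $C$ it is the dual forward–backward method ([16]; see also [10, §8.4.4]) for the splitting $(F-\alpha I)+(\alpha I+N(C;\cdot))$. Dual ascent has been applied to nonconvex minimization in [1]. The lower bounds use the technique of revealing one coordinate at a time, due to Nemirovski and Yudin [13]. Their closest analogue is in Goujaud, Taylor and Dieuleveut [12], who show that a quadratic upper bound at the minimizers of a convex function gives an exact, unaccelerated rate. To our knowledge, the three results above are new.

Section 2 contains two basic inequalities. Section 3 proves the upper and lower bounds. Section 4 removes the resolvent, and Section 5 describes what remains open.

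## 2. Preliminaries

Write $d_C$ for the distance to $C$. For $\varepsilon\ge0$ put

$$\mathrm{Proj}^{\varepsilon}_C(z)=\{x\in C:\|z-x\|^2\le d_C(z)^2+\varepsilon\},\qquad \mathrm{Proj}_C=\mathrm{Proj}^0_C .$$

This set is nonempty if $\varepsilon>0$. It is also nonempty for $\varepsilon=0$ if, for instance, $C$ is compact or $H$ is finite-dimensional.

By [8, Proposition 1.1.5], $\xi\in N(C;\bar x)$ if and only if there is $c>0$ such that $\langle\xi,x-\bar x\rangle\le c\|x-\bar x\|^2$ for all $x\in C$. The set $C$ is *uniformly $r$-prox-regular* if this inequality always holds with $c=\|\xi\|/(2r)$. In that case $\mathrm{Proj}_C(z)\neq\emptyset$ whenever $d_C(z)<r$ [9].

**Definition 2.1.** Let $\gamma\ge0$. A pair $(x^*,y^*)\in C\times H$ is *$\gamma$-supporting* if it satisfies (1.2). It is a *$\gamma$-solution* if, in addition, $y^*\in F(x^*)$.

Thus $x^*$ solves (NVP) exactly when $(x^*,y^*)$ is a $\gamma$-solution for some $y^*$ and some $\gamma$. For $\gamma>0$, (1.2) says that the open ball with center $x^*-y^*/\gamma$ and radius $\|y^*\|/\gamma$ misses $C$. On an $r$-prox-regular set, every solution pair is a $\gamma$-solution with $\gamma=\|y^*\|/r$. If $F$ is $\alpha$-strongly monotone and $\gamma<\alpha$, adding two inequalities (1.2) shows that all $\gamma$-solutions have the same $x^*$.

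For $\alpha>0$ and $0\le\gamma\le\alpha\le\beta$ with $\gamma<\beta$, we write

$$\mu=\alpha-\gamma,\qquad K=\sqrt{\beta^2-\alpha^2},\qquad L=\sqrt{K^2+\mu^2},\qquad q=K/L .$$

Note that $L^2=\beta^2-2\alpha\gamma+\gamma^2$ and $q^2=1-\mu^2/L^2$.

The first lemma takes the place of the Lipschitz property of the projection.

**Lemma 2.2.** *Let $0\le\gamma_0\le\gamma<\alpha$, let $(\bar x,\bar y)$ be $\gamma_0$-supporting, and put $\bar z=\bar x-\bar y/\alpha$. For all $z\in H$ and $x\in\mathrm{Proj}^\varepsilon_C(z)$,*

$$\|\mu(x-\bar x)-\alpha(z-\bar z)\|^2+\mu(\gamma-\gamma_0)\|x-\bar x\|^2\le\alpha^2\|z-\bar z\|^2+\alpha\mu\varepsilon .$$

*Proof.* Put $h=x-\bar x$. From $\|z-x\|^2\le\|z-\bar x\|^2+\varepsilon$ we get $\|h\|^2\le2\langle z-\bar x,h\rangle+\varepsilon$. Now $\alpha(z-\bar x)=\alpha(z-\bar z)-\bar y$ and $-2\langle\bar y,h\rangle\le\gamma_0\|h\|^2$. Hence

$$(\alpha-\gamma_0)\|h\|^2-2\alpha\langle z-\bar z,h\rangle\le\alpha\varepsilon .$$

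Multiply by $\mu$, write $\alpha-\gamma_0=\mu+(\gamma-\gamma_0)$, and add $\alpha^2\|z-\bar z\|^2$ to both sides. $\square$

**Lemma 2.3.** *Let $0\le\gamma<\alpha$ and $\langle y-\bar y,u-\bar u\rangle\ge\alpha\|u-\bar u\|^2$. Put $p=y-\gamma u$ and $z=u-y/\alpha$, and define $\bar p,\bar z$ in the same way. Then*

$$\alpha^2\|z-\bar z\|^2+\mu^2\|u-\bar u\|^2\le\|p-\bar p\|^2. \tag{2.1}$$

*If also $\|y-\bar y\|^2\le\beta^2\|u-\bar u\|^2+\sigma^2$, where $\beta\ge\alpha$ and $\sigma\ge0$, then*

$$\|p-\bar p\|^2\le L^2\|u-\bar u\|^2+\sigma^2. \tag{2.2}$$

*When $\sigma=0$, it follows that $\alpha\|z-\bar z\|\le q\|p-\bar p\|$.*

*Proof.* We have $\alpha(z-\bar z)=\mu(u-\bar u)-(p-\bar p)$ and $\langle p-\bar p,u-\bar u\rangle\ge\mu\|u-\bar u\|^2$. Squaring the identity gives (2.1). Next,

$$\|p-\bar p\|^2\le\|y-\bar y\|^2+(\gamma^2-2\alpha\gamma)\|u-\bar u\|^2,$$

which gives (2.2). For $\sigma=0$, insert $\|u-\bar u\|\ge\|p-\bar p\|/L$ in (2.1). $\square$

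## 3. Main Results

### 3.1. Convergence on Closed Sets

**Algorithm 3.1.**

1. Choose $u^0\in H$, $y^0\in F(u^0)$ and tolerances $\varepsilon_n\ge0$.
2. For $n\ge0$, put $z^n=u^n-y^n/\alpha$ and take any $x^n\in\mathrm{Proj}^{\varepsilon_n}_C(z^n)$. Determine $u^{n+1}$ and $y^{n+1}\in F(u^{n+1})$ from
$$y^{n+1}-\gamma u^{n+1}=y^n-\gamma u^n+\mu(x^n-u^n).$$

The choice $\varepsilon_n=0$ is allowed whenever $z^n$ has a nearest point in $C$.

**Assumptions $\mathcal B_1$.**

1. $F-\alpha I$ is maximal monotone, where $\alpha>0$.
2. There is a $\gamma$-solution $(x^*,y^*)$, where $0\le\gamma<\alpha$.

By Minty's theorem [5], if $A$ is maximal monotone and $\mu>0$, then $(A+\mu I)^{-1}$ is single-valued and defined on all of $H$. Since $F-\gamma I=(F-\alpha I)+\mu I$, the second step is well defined. The pair $(u^n,y^n)$ costs $n$ projections. Put

$$p^n=y^n-\gamma u^n,\qquad p^*=y^*-\gamma x^*,\qquad z^*=x^*-y^*/\alpha,$$

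and let $E_n=E(u^n,y^n)=\|p^n-p^*\|$ and $D=E_0$.

**Theorem 3.1.** *Suppose that $\mathcal B_1$ holds and $\sum_n\varepsilon_n<\infty$. Then, for every starting pair:*

(i) *The sequence $u^n$ converges strongly to $x^*$, and $\bar u^n=\frac1{n+1}\sum_{k=0}^nu^k$ satisfies*

$$\|\bar u^n-x^*\|^2\le\frac{D^2+\alpha\mu\sum_{k<n}\varepsilon_k}{\mu^2(n+1)} .$$

*If $(x^*,y^*)$ is a $\gamma_0$-solution for some $\gamma_0<\gamma$, then the feasible points $x^n$ also converge strongly to $x^*$.*

(ii) *Suppose that, for some $\beta\ge\alpha$,*

$$\|y-y^*\|\le\beta\|u-x^*\|\quad\text{whenever } y\in F(u). \tag{3.1}$$

*Then $(x^n,y^n,z^n)\to(x^*,y^*,z^*)$ strongly, and $E_{n+1}^2\le q^2E_n^2+\alpha\mu\varepsilon_n$. With exact projections,*

$$\mu\|u^n-x^*\|\le E_n\le q^nD,\qquad \mu\|x^n-x^*\|\le2q^{n+1}D .$$

*Proof.* Since $p^n=\mu u^n-\alpha z^n$, the update reads $p^{n+1}=\mu x^n-\alpha z^n$. Also $p^*=\mu x^*-\alpha z^*$. Therefore

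$$p^{n+1}-p^*=\mu(x^n-x^*)-\alpha(z^n-z^*). \tag{3.2}$$

Let $\gamma_0\le\gamma$ be any constant for which $(x^*,y^*)$ is a $\gamma_0$-solution. Lemma 2.2 and (2.1) give

$$\begin{aligned}
E_{n+1}^2+\mu(\gamma-\gamma_0)\|x^n-x^*\|^2&\le\alpha^2\|z^n-z^*\|^2+\alpha\mu\varepsilon_n\\
&\le E_n^2-\mu^2\|u^n-x^*\|^2+\alpha\mu\varepsilon_n .
\end{aligned} \tag{3.3}$$

Sum over the first $n$ steps and use $E_n\ge\mu\|u^n-x^*\|$, which follows from (2.1). This yields

$$\mu^2\sum_{k=0}^n\|u^k-x^*\|^2+\mu(\gamma-\gamma_0)\sum_{k<n}\|x^k-x^*\|^2\le D^2+\alpha\mu\sum_{k<n}\varepsilon_k .$$

The right side is bounded in $n$, which proves both convergence statements in (i). The bound for $\bar u^n$ follows from the convexity of the squared norm.

Under (3.1), Lemma 2.3 gives $\alpha\|z^n-z^*\|\le qE_n$. The first line of (3.3) then gives the recursion for $E_n$. As $q<1$ and $\varepsilon_n\to0$, we obtain $E_n\to0$. Hence $z^n\to z^*$ and $y^n=p^n+\gamma u^n\to y^*$. Finally, (3.2) gives $\mu\|x^n-x^*\|\le E_{n+1}+qE_n$, which proves the remaining claims. $\square$

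The algorithm does not use $\beta$. Condition (3.1) holds if $F$ has nonempty values and is Hausdorff $\beta$-Lipschitz on $H$, because such a monotone mapping is single-valued. To recall why, take $y,y'\in F(u)$ and choose $y_t\in F(u+t(y'-y))$ with $y_t\to y$ as $t\downarrow0$. Monotonicity gives $\langle y_t-y',y'-y\rangle\ge0$, so $y=y'$.

On a prox-regular set with Lipschitz $F$, existence need not be assumed in advance. It is equivalent to a condition on the orbit.

**Proposition 3.2.** *Let $C$ be uniformly $r$-prox-regular with $r<\infty$. Let $F:H\to H$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, and let $0<\gamma<\alpha$. Run Algorithm 3.1 from any pair, with summable tolerances, projecting exactly whenever $d_C(z^n)<r$. Then (NVP) has a solution with $\|F(x^*)\|<\gamma r$ if and only if $\limsup_n\alpha d_C(z^n)<\gamma r$.*

*Proof.* Such a solution is a $\gamma$-solution, and $F-\alpha I$ is maximal monotone because it is monotone and continuous. By Theorem 3.1, $\alpha d_C(z^n)\to\alpha d_C(z^*)\le\|F(x^*)\|$.

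Conversely, put $v^n=\alpha(x^n-z^n)$. For large $n$ we have $-v^n\in N(C;x^n)$ and $\|v^n\|=\alpha d_C(z^n)<\gamma r$, so $(x^n,v^n)$ is $\gamma$-supporting. Apply Lemma 2.2 to this pair, and then Lemma 2.3:

$$\|p^{n+2}-p^{n+1}\|\le\alpha\|z^{n+1}-z^n\|\le q\|p^{n+1}-p^n\| .$$

So $p^n$ converges, and by (2.1) $u^n$ converges to some $x^*$. Since $\mu(x^n-u^n)=p^{n+1}-p^n\to0$, we get $x^n\to x^*\in C$ and $v^n=\alpha(x^n-u^n)+F(u^n)\to F(x^*)$. Inequality (1.2) passes to the limit, and $\|F(x^*)\|=\lim\|v^n\|<\gamma r$. $\square$

**Remark 3.3.** In [7, Theorem 3.1] the set is $r$-prox-regular and, for some $r_0\in(0,r)$, the step satisfies

$$\rho(\|y^n\|+1)<r_0\ \text{ for all } n,\qquad \xi:=\frac{\sqrt{1-2\rho\alpha+\rho^2\beta^2}}{1-r_0/r}<1 .$$

Here $\xi$ is the contraction factor obtained there. Their limit $(x^*,y^*)$ is a $\gamma$-solution for $\gamma=\|y^*\|/r$, and $\rho\gamma<r_0/r$. With $t=\rho/(1-\rho\gamma)>0$,

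$$1>\xi\ge\frac{|1-\rho(\alpha+iK)|}{1-\rho\gamma}=|1-t(\alpha-\gamma+iK)| .$$

This forces $\gamma<\alpha$. The distance from $1$ to the line $\mathbb R(\mu+iK)$ is $q$, so it also gives $q\le\xi$.

In [7] the assumptions on $F$ are made only on $C$. In that case $F|_C-\alpha I$ has a maximal monotone extension, and Theorem 3.1(i) applies to any such extension, with the same $x^*$.

If $F|_C$ is single-valued and $\beta$-Lipschitz, the factor $q$ can be kept as well. By Lemma 2.3, the map $T:F(x)-\gamma x\mapsto\alpha x-F(x)$, $x\in C$, is well defined and $q$-Lipschitz. The Kirszbraun–Valentine theorem [17] extends it to $H$ with the same constant. By Lemma 2.2, the iteration $z^n=T(p^n)/\alpha$, $p^{n+1}=\mu x^n-\alpha z^n$ satisfies the recursion for $\|p^n-p^*\|$ in (ii). We do not claim that these extensions are computable.

**Example 3.4.** Let $H=\mathbb C$, $F(u)=(1+i)u$ and $C=\{0\}\cup\{|u|=1\}$. This set is $\frac12$-prox-regular, and the only solution of (NVP) is $0$. Since $|1-\rho(1+i)|\ge1/\sqrt2>1/2$ for all real $\rho$, iteration (1.1) started on the circle never leaves it, whatever the steps. Theorem 3.1 applies with $\alpha=1$, $\gamma=0$ and $q=1/\sqrt2$.

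### 3.2. Optimality of the Bounds

In this subsection $H$ is separable and infinite-dimensional. A *method with $n$ projections* knows $F$ and the constants, and may use a random seed. It chooses points $z_1,\dots,z_n\in H$ one after another, receives the whole set $\mathrm{Proj}_C(z_j)$ after each choice, and outputs $\hat u\in H$. Each query and the output are arbitrary measurable functions of the seed and of the compact sets received so far.

In both examples below $0\in F(0)$. We take $(0,0)$ as the starting pair, so that $D=\|y^*-\gamma x^*\|$.

**Theorem 3.5.** *Let $\alpha>0$, $n\ge1$ and $\eta\in(0,1)$.*

(i) *Let $0\le\gamma\le\alpha<\beta$. There is a linear, $\alpha$-strongly monotone, $\beta$-Lipschitz $F$ with the following property. For every method with $n$ projections there is a compact $C$ such that (NVP) has exactly one solution $x^*$, the pair $(x^*,F(x^*))$ is a $\gamma$-solution, $\|x^*\|=1$, and with probability at least $1-\eta$,*

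$$\|\hat u-x^*\|\ge(1-\eta)q^n,\qquad E(\hat u,F(\hat u))\ge(1-\eta)q^nD .$$

(ii) *Let $0\le\gamma<\alpha$. There is an $F$, with $F-\alpha I$ maximal monotone, having the following property. For every method with $n$ projections there is a finite $C$ such that (NVP) has exactly one solution $x^*$, some pair $(x^*,y^*)$ is a $\gamma$-solution with $D>0$, and with probability at least $1-\eta$,*

$$\|\hat u-x^*\|\ge(1-\eta)\frac{D}{\mu\sqrt{n+1}} .$$

Both parts rest on a lemma that hides one point of a set from the projection oracle. Identify $H$ with $\ell^2(X)$, where $X\ne\{0\}$ is a finite-dimensional Euclidean space. Let $J_m:X\to H$ place a vector in the $m$-th coordinate.

Fix $a_1,\dots,a_{n+1}\in X$ and nonempty compact sets $S_1,\dots,S_n\subset X$, and put $S_{n+1}=\{a_{n+1}\}$. Suppose that there are numbers $0<\varrho_1<\dots<\varrho_{n+1}=1$ with

$$\sum_{k<j}\|a_k\|^2+\|s\|^2=\varrho_j^2\qquad(s\in S_j,\ 1\le j\le n+1). \tag{3.4}$$

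For positive integers $m_1<\dots<m_{n+1}$ define

$$C_j=\sum_{k<j}J_{m_k}a_k+J_{m_j}S_j,\qquad C=\bigcup_{j=1}^{n+1}C_j,\qquad x^*=\sum_{k=1}^{n+1}J_{m_k}a_k .$$

Thus $C_j$ lies on the sphere of radius $\varrho_j$ about the origin, and $C_{n+1}=\{x^*\}$.

**Lemma 3.6.** *For every method with $n$ projections and every $\delta\in(0,1)$, the integers $m_j$ can be chosen so that $\|\hat u-x^*\|\ge\|a_{n+1}\|-\delta$ with probability at least $1-\delta$.*

*Proof.* By decreasing $\delta$ we may assume that $4\delta<\varrho_{j+1}^2-\varrho_j^2$ for $1\le j\le n$. Let $Q_m$ be the orthogonal projection onto the coordinates of index at least $m$.

We choose the integers while simulating the method. In the simulation, the $j$-th query $z_j$ is answered by $\mathrm{Proj}_{C_1\cup\dots\cup C_j}(z_j)$, and $z_{n+1}$ denotes the output. Once $m_1,\dots,m_{j-1}$ are fixed, $z_j$ is a function of the seed alone. For every seed, $\|Q_mz_j\|\to0$ as $m\to\infty$. So there is a nonrandom $m_j>m_{j-1}$ (with $m_0=0$) such that

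$$\mathbb P\big(\|Q_{m_j}z_j\|>\delta\big)\le\frac{\delta}{n+1}.$$

With probability at least $1-\delta$, therefore, $\|Q_{m_j}z_j\|\le\delta$ for all $j\le n+1$. We work on this event.

Let $j\le n$, $x\in C_j$ and $x'\in C_k$ with $k>j$. Then $x'-x=Q_{m_j}(x'-x)$ and $\|x'-x\|\le2$. Hence

$$\|z_j-x'\|^2-\|z_j-x\|^2=\varrho_k^2-\varrho_j^2-2\langle Q_{m_j}z_j,x'-x\rangle\ge\varrho_k^2-\varrho_j^2-4\delta>0 .$$

Every simulated answer thus equals $\mathrm{Proj}_C(z_j)$. By induction the simulation is the true run on $C$, and $\hat u=z_{n+1}$. Finally,

$$\|\hat u-x^*\|\ge\|Q_{m_{n+1}}(x^*-\hat u)\|\ge\|a_{n+1}\|-\delta .\qquad\square$$

*Proof of Theorem 3.5.* With $p^*=y^*-\gamma x^*$ and $\|x^*\|=1$, the left side of (1.2) equals

$$\Phi(x):=\langle p^*,x-x^*\rangle+\frac\gamma2(\|x\|^2-1).$$

Clearly $\Phi(x^*)=0$.

(i) Take $X=\mathbb C^2$, with the real part of the Hermitian product as inner product, and let $F(u)=(\alpha+iK)u$. Then $\langle F(u),u\rangle=\alpha\|u\|^2$ and $\|F(u)\|=\beta\|u\|$. Moreover, $F-\gamma I$ is multiplication by $L\omega$, where $\omega=(\mu+iK)/L$ has modulus one.

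Choose $\theta\in(0,q)$ and $\delta\in(0,\eta)$ with $\theta^n-\delta\ge(1-\eta)q^n$. Put $c=\sqrt{1-\theta^2}$ and $R_j=\theta^{j-1}$. Since $Lc>\mu$, there is $\lambda\in(0,1)$ with

$$Lc\lambda\ge\mu+\frac\gamma2(1-\lambda). \tag{3.5}$$

Let $a_{n+1}=(R_{n+1},0)$, and for $j\le n$ let

$$a_j=(cR_j,0),\qquad S_j=\{R_j(\lambda\omega,w):w\in\mathbb C,\ |w|^2=\lambda(1-\lambda)\}.$$

From $c^2R_j^2+R_{j+1}^2=R_j^2$ we get $\sum_{k\ge j}\|a_k\|^2=R_j^2$. So (3.4) holds with $\varrho_j^2=1-(1-\lambda)R_j^2$ for $j\le n$, and these numbers increase strictly.

Take $y^*=F(x^*)$, so that $p^*=L\omega x^*$. A point $x\in C_j$ with $j\le n$ satisfies

$$x-x^*=R_jJ_{m_j}(\lambda\omega,w)-\sum_{k\ge j}J_{m_k}a_k .$$

The inner product of $p^*$ with the first term is $Lc\lambda R_j^2$. Its inner product with the sum is $\mu R_j^2$. By (3.5),

$$\Phi(x)=R_j^2\Big(Lc\lambda-\mu-\frac\gamma2(1-\lambda)\Big)\ge0 .$$

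Hence $(x^*,y^*)$ is a $\gamma$-solution.

The set $C_j$ is a circle, with tangent vector $\tau=J_{m_j}(0,iw)$ at this point $x$. Applying the proximal normal inequality along the circle in both directions shows that every element of $N(C;x)$ is orthogonal to $\tau$. But $\langle F(x),\tau\rangle=KR_j|w|^2\ne0$. So $x$ does not solve (NVP), and $x^*$ is the only solution.

Lemma 3.6 now gives $\|\hat u-x^*\|\ge\theta^n-\delta\ge(1-\eta)q^n$ with probability at least $1-\eta$. The second inequality follows because $E(\hat u,F(\hat u))=L\|\hat u-x^*\|$ and $D=L$.

(ii) Take $X=\mathbb R^2$, and let $V$ be the closed subspace of sequences whose coordinates all lie in $\mathbb R\times\{0\}$. Put $F(u)=\alpha u+V^\perp$ for $u\in V$, and $F(u)=\emptyset$ otherwise. Then $F-\alpha I$ is the normal cone mapping of $V$, which is maximal monotone.

Choose $t>\mu$ with $(1-\eta)t/\mu\le1-\eta/2$. Then choose $0<\varrho_1<\dots<\varrho_n<1$ so close to $1$ that

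$$t\varrho_j\ge\mu+\frac\gamma2(1-\varrho_j^2)\qquad(j\le n).$$

Let $a_{n+1}=(1,0)$, and for $j\le n$ let $a_j=0$ and $S_j=\{(0,\varrho_j)\}$. Then (3.4) holds and $C\cap V=\{x^*\}$, so no other point can solve (NVP). Put

$$y^*=\alpha x^*+t\sum_{j\le n}J_{m_j}(0,1)\in F(x^*).$$

On $C_j$ with $j\le n$ we have $\Phi=t\varrho_j-\mu-\frac\gamma2(1-\varrho_j^2)\ge0$. So $(x^*,y^*)$ is a $\gamma$-solution, and $D^2=\mu^2+nt^2\le(n+1)t^2$. By Lemma 3.6 with $\delta=\eta/2$, with probability at least $1-\eta$,

$$\|\hat u-x^*\|\ge1-\frac\eta2\ge(1-\eta)\frac t\mu\ge(1-\eta)\frac{D}{\mu\sqrt{n+1}} .\qquad\square$$

**Corollary 3.7.** *Let $H$ be separable and infinite-dimensional, and let $0\le\gamma<\alpha<\beta$. Consider problems satisfying $\mathcal B_1$ with compact $C$ and a given starting pair.*

(i) *The least $c_n$ for which some method with $n$ projections guarantees $\mathbb E\|\hat u-x^*\|\le c_nD$ is $1/(\mu\sqrt{n+1})$.*

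(ii) *If $F:H\to H$ is also required to be $\beta$-Lipschitz, the least $c_n$ for which some such method guarantees $\mathbb E\,[E(\hat u,F(\hat u))]\le c_nD$ is $q^n$.*

*Proof.* Theorem 3.1 gives the upper bounds. For the lower bounds, take expectations in Theorem 3.5 and let $\eta\downarrow0$. $\square$

**Remark 3.8.** For $\gamma=\alpha<\beta$, Theorem 3.5(i) holds with $q=1$. Hence the condition $\gamma<\alpha$ is necessary for any uniform rate of convergence.

## 4. Extension

We now replace the resolvent by a single, arbitrary selection from $F$. Monotonicity is needed only relative to the solution.

**Algorithm 4.1.**

1. Choose $u^0,p^0\in H$, steps $s_n>0$ and tolerances $\varepsilon_n\ge0$.
2. For $n\ge0$, put $z^n=(\mu u^n-p^n)/\alpha$. Take any $x^n\in\mathrm{Proj}^{\varepsilon_n}_C(z^n)$ and any $y^n\in F(u^n)$. With $w^n=y^n-\gamma u^n$, set
$$u^{n+1}=u^n-\frac{s_n}{\mu}(w^n-p^n),\qquad p^{n+1}=\frac{p^n+\mu(x^n-u^n)+3s_nw^n}{1+3s_n}.$$

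**Assumptions $\mathcal B_2$.**

1. There is a $\gamma$-solution $(x^*,y^*)$, where $0\le\gamma<\alpha$.
2. $F$ has nonempty values on $H$, and there are $\beta\ge\alpha$ and $\sigma\ge0$ such that, whenever $y\in F(u)$,
$$\langle y-y^*,u-x^*\rangle\ge\alpha\|u-x^*\|^2,\qquad\|y-y^*\|^2\le\beta^2\|u-x^*\|^2+\sigma^2 .$$

For $\sigma>0$ the mapping may be multivalued and discontinuous even at $x^*$. Keep the notation $p^*,z^*$, and put $\kappa=L/\mu\ge1$ and

$$W_n=\mu^2\|u^n-x^*\|^2+s_n(1+3s_n)\|p^n-p^*\|^2 .$$

**Theorem 4.1.** *Suppose that $\mathcal B_2$ holds and that the steps are nonincreasing, with $s_0\le1/(10\kappa^2)$. Then*

$$W_{n+1}\le(1-s_n/2)W_n+5s_n^2\sigma^2+\alpha\mu s_n\varepsilon_n . \tag{4.1}$$

*With exact projections this gives the following rates.*

(i) *If $\sigma=0$, $s_n=1/(10\kappa^2)$ and $p^0=w^0$, then*

$$\|u^n-x^*\|^2\le2\Big(1-\frac1{20\kappa^2}\Big)^n\|u^0-x^*\|^2 .$$

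(ii) *If $s_n=4/(n+n_0)$ with $n_0=40\kappa^2$, then*

$$\|u^n-x^*\|^2\le\frac{n_0^2W_0+80n\sigma^2}{\mu^2(n+n_0-2)^2}.$$

*Proof.* Fix $n$ and write

$$s=s_n,\qquad e=\mu(u^n-x^*),\qquad f=p^n-p^*,\qquad h=w^n-p^*.$$

Let $e',f'$ be the values of $e,f$ at step $n+1$. By $\mathcal B_2$ and (2.2),

$$\langle h,e\rangle\ge\|e\|^2,\qquad\|h\|^2\le\kappa^2\|e\|^2+\sigma^2 .$$

Since $e'=e-s(h-f)$, we obtain

$$\|e'\|^2\le(1-2s)\|e\|^2+2s\langle e,f\rangle+2s^2\|h\|^2+2s^2\|f\|^2. \tag{4.2}$$

Put $g=p^n+\mu(x^n-u^n)-p^*$. Then $g=\mu(x^n-x^*)-\alpha(z^n-z^*)$ and $\alpha(z^n-z^*)=e-f$. Lemma 2.2 gives $\|g\|^2\le\|e-f\|^2+\alpha\mu\varepsilon_n$. As $f'=(g+3sh)/(1+3s)$, convexity yields

$$(1+3s)\|f'\|^2\le\|e-f\|^2+3s\|h\|^2+\alpha\mu\varepsilon_n. \tag{4.3}$$

Add $s$ times (4.3) to (4.2). The terms in $\langle e,f\rangle$ cancel. Since $s_{n+1}\le s$, we get

$$W_{n+1}\le(1-s)\|e\|^2+s(1+2s)\|f\|^2+5s^2\|h\|^2+\alpha\mu s\varepsilon_n .$$

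Now $5s^2\kappa^2\le s/2$, and $1+2s\le(1-s/2)(1+3s)$ because $s\le1/3$. This proves (4.1).

In case (i), $\|p^0-p^*\|\le\kappa\mu\|u^0-x^*\|$, so $W_0\le2\mu^2\|u^0-x^*\|^2$. The bound follows by iterating (4.1).

In case (ii), put $k=n+n_0$ and multiply (4.1) by $k(k-1)$:

$$k(k-1)W_{n+1}\le(k-1)(k-2)W_n+80\sigma^2 .$$

Summing gives $(n+n_0-1)(n+n_0-2)W_n\le n_0^2W_0+80n\sigma^2$, which implies the claim. $\square$

**Remark 4.2.** In case (i), $\lceil20\kappa^2\ln(2/\epsilon^2)\rceil$ projections, and as many evaluations of $F$, reduce the distance to $x^*$ by the factor $\epsilon$. In the setting of Theorem 3.5(i), any method with this guarantee must have $q^n\le\epsilon$. Since $\ln(1/q^2)\le1/(\kappa^2-1)$, it needs $n\ge(\kappa^2-1)\ln(1/\epsilon^2)$ projections. For $\kappa^2\ge2$ and $\epsilon\le1/2$, the number of projections used by Algorithm 4.1 is therefore optimal up to an absolute constant.

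## 5. Conclusion

For a maximal $\alpha$-strongly monotone mapping, one support inequality with $\gamma<\alpha$ makes (NVP) solvable from every starting point, with no prox-regularity of $C$ and no continuity of $F$. Corollary 3.7 gives the exact worst-case error after $n$ projections for this class in separable infinite-dimensional spaces.

The sets in Theorem 3.5(i) are disjoint unions of finitely many circles and a point. They are uniformly prox-regular, but their radius of prox-regularity is not bounded below in terms of $\|y^*\|/\gamma$. Our lower bounds therefore do not cover the smaller class in which that radius is at least $\|y^*\|/\gamma$, nor spaces of fixed finite dimension. We also leave open whether the exact factor $q$ can be reached with one evaluation of $F$ per projection.
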